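\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\Crit}{\mathcal{C}}

\title{Consensus on Large Random Signed Graphs:\\ A Characterisation via Graph Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee (2016) asked whether graph limits can be used to infer consensus in the finite voting model with attracting and repelling edges. We answer this for random graphs with weights in $\{-1,0,1\}$, sampled at independent uniform points from an arbitrary signed graphon and thinned to an arbitrary density. Consensus from every initial condition holds with probability tending to one if and only if two conditions are met. First, the continuum model reaches consensus in $L_k$, for all finite $k$, from every bounded initial condition. Second, with probability tending to one every voter has more positive than negative edges; equivalently, an explicit integral tends to zero. If only the second condition holds, the probability of consensus has lower limit at most $1/2$, and this constant is sharp. If both hold, the continuum solution approximates the finite one in mean square, uniformly over all times.
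\end{abstract}

\section{Introduction}

If some voters in a large network attract one another and others repel, can we tell from the graph limit whether they will agree? Lee \cite{Lee} raised this question for the \emph{voting model}, building on the continuum limits of Medvedev \cite{Med,MedW}. He showed that if a continuum solution reaches consensus, then most voters in a large finite approximation nearly agree during a bounded time window. Prisant, Garin and Frasca \cite{PGF} justified the continuum limit for very general sampled signed graphs, again on bounded time intervals. Such results do not decide consensus. A single voter with more negative than positive edges is invisible in the limit, yet makes the finite model unstable.

Our main result, Theorem~\ref{main}, shows that voters of nonpositive degree are all that the limit misses. Consider graphs with weights in $\{-1,0,1\}$, sampled from any signed graphon at any density. Consensus holds asymptotically almost surely (a.a.s.) exactly when the continuum model reaches consensus and a.a.s.\ all degrees are positive. The degree condition is equivalent to the convergence to zero of one explicit integral. We assume no continuity, no spectral gap and no lower bound on the degrees of the limit. The theorem includes a converse to Lee's approach, since consensus on the finite graphs forces consensus in the continuum.

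Two special cases have been studied closely. Without negative edges, consensus is the same as connectivity. The theorem of Erd\H{o}s and R\'enyi \cite{ER} was extended to kernels by Devroye and Fraiman \cite{DF} and to all dense graphon models by Hladk\'y and Viswanathan \cite{HV}. Gacit\'ua Fuentes, Kiwi and Pavez-Sign\'e \cite{GKP} recently proved a hitting time version. With negative edges but constant edge probabilities, consensus is the condition which certifies a semidefinite relaxation of $\mathbb{Z}_2$ synchronisation. Bandeira \cite{Ban} and Hajek, Wu and Xu \cite{HWX} showed that its threshold agrees to first order with the threshold for positive degrees. Our degree criterion also has a relative in the exact condition of Mossel, Neeman and Sly \cite{MNS} for recovering a planted bisection.

The general problem needs different arguments. With negative edges, consensus is not decided by cuts. For a general limit, the Laplacian may have no spectral gap, and a voter's degree may be a tiny difference of two large numbers. We handle this with one weighted estimate (Lemma~\ref{schur}), which applies both to the limit and to the sample.

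The paper is organised as follows. Section~\ref{sfin} introduces the finite model and Section~\ref{sdeg} studies its degrees. Section~\ref{slim} characterises consensus in the continuum. Section~\ref{sreach} states the main result and proves necessity, and Section~\ref{sguar} proves sufficiency. Section~\ref{sext} extends the continuum approximation to all times.

\subsection{Limitations and scope}

We treat consensus from \emph{every} initial condition, whereas \cite{Lee} also considers a single one. The limit kernel may be any symmetric measurable function with values in $[-1,1]$, but the finite graphs have weights in $\{-1,0,1\}$ and independent uniform labels. Our notion of continuum consensus uses $L_k$ for all finite $k$. It agrees with the $L_\infty$ notion of \cite{Lee} when the degree function has a positive lower bound (Remark~\ref{rem}). We determine when the probability of consensus tends to one, and do not compute its limit in all other cases. The new content concerns signed graphs; for unsigned graphs \cite{GKP} gives finer information.

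\section{Finite voting model}\label{sfin}

A \emph{signed graphon} is a pair of symmetric Borel functions $W^+,W^-:[0,1]^2\to[0,1]$ with $W^++W^-\le1$. We set both to zero on the diagonal, and write
\[
W=W^+-W^-,\qquad V=W^++W^-.
\]
Every kernel $W$ with values in $[-1,1]$ arises in this way, for example from its positive and negative parts as in \cite{PGF}.

\begin{definition}
Let $p=p_n\in(0,1]$ and put $N=np$. Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Given these labels, the graph $\G$ has independent weights $\beta_{ij}=\beta_{ji}\in\{-1,0,1\}$ with
\[
\Pp[\beta_{ij}=\pm1\mid X_1,\dots,X_n]=p\,W^\pm(X_i,X_j).
\]
We write $i\sim j$ if $\beta_{ij}\ne0$. The \emph{degree} of $i$ is $D_i=\sum_j\beta_{ij}$.
\end{definition}

The voting model on $\G$ is
\begin{equation}\label{IVP}
\frac{du^{(n)}_i}{dt}=\frac1N\sum_{j}\beta_{ij}\big(u^{(n)}_j-u^{(n)}_i\big)=-\frac1N\big(L_nu^{(n)}\big)_i,
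\end{equation}
where $L_n=\operatorname{diag}(D_i)-(\beta_{ij})$ is the Laplacian matrix.

\begin{definition}
The graph $\G$ \emph{reaches consensus} if every solution of (\ref{IVP}) satisfies $\max_{i,j}|u_i^{(n)}(t)-u^{(n)}_j(t)|\to0$ as $t\to\infty$.
\end{definition}

Since $L_n$ is symmetric and annihilates constants, consensus is equivalent to
\begin{equation}\label{pd}
f^{\top}L_nf=\sum_{i<j}\beta_{ij}(f_i-f_j)^2>0\qquad\text{for all nonconstant }f\in\mathbb{R}^n.
\end{equation}
Taking $f$ to be a coordinate vector shows that consensus requires $D_i>0$ for all $i$.

\begin{Example}\label{ex1}
Let $0<r<\frac12$, and let $W^\pm$ be the positive and negative parts of the kernel $W_r$ of \cite{Lee}, which is $-1$ on $[0,r)^2$ and $+1$ elsewhere. The members of a minority repel each other, and all other edges attract. In Example~\ref{ex2} we find how many edges are needed for consensus.\hfill$\diamond$
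\end{Example}

Put $d^\pm(x)=\int W^\pm(x,y)\,dy$, $d=d^+-d^-$ and $v=d^++d^-$. Our criterion is expressed through
\begin{equation}\label{In}
\rho=\big(\sqrt{d^+}-\sqrt{d^-}\big)_+^2,\qquad
\chi=\frac{\rho\sqrt{d^+d^-}}{v},\qquad
I_n=n\int_0^1\frac{e^{-N\rho(x)}}{\sqrt{1+N\chi(x)}}\,dx,
\end{equation}
with $\chi=0$ where $v=0$. We have $\chi\le\rho$, and wherever $d>0$,
\begin{equation}\label{basic}
\rho\le d\le v\le1,\qquad \rho v\le d^2\le2\rho v.
\end{equation}

Throughout, $\lambda$ is Lebesgue measure and $n$ is sufficiently large. The positive constants $c,C$ do not depend on $n$. We write $\Pp_x$ and $\Pp_{x,x'}$ for conditioning on $X_1=x$ and on $(X_1,X_2)=(x,x')$. A prime on a function of the label denotes its value at $x'$, and a subscript $i$ its value at $X_i$.

\section{Degrees in large signed graphs}\label{sdeg}

In this section we show that a.a.s.\ all degrees are positive if and only if $I_n\to0$. Let $q(x)=\Pp_x[D_1\le0]$. The first lemma adapts a second moment argument used for isolated vertices in \cite{HV,GKP}.

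\begin{Lemma}\label{tail}
If $I_n\to0$, or if a.a.s.\ all degrees are positive, then
\begin{equation}\label{T}
n\,\lambda\{N\rho\le K\}\to0\qquad\text{for every }K>0.
\end{equation}
Moreover, (\ref{T}) implies that $N\to\infty$ and that
\begin{equation}\label{D}
\lambda\{\rho\le s\}=o(s)\qquad\text{as }s\to0.
\end{equation}
\end{Lemma}

\begin{proof}
The first case follows from $I_n\ge n\lambda\{N\rho\le K\}e^{-K}/\sqrt{1+K}$.

For the second, we claim that $q(x)\ge c_K>0$ whenever $N\rho(x)\le K$. Under $\Pp_x$, the degree $D_1$ is a sum of $n-1$ independent steps, equal to $\pm1$ with probabilities $pd^\pm(x)$. If $d(x)\le0$ then $q(x)\ge\frac12$. Suppose that $d(x)>0$, and let $M$ be large in terms of $K$. If $Nv(x)\le M$, all steps vanish with probability at least $e^{-2M}$. If $Nv(x)>M$, then by (\ref{basic}) each step has variance at least $pv(x)/2$, and the mean of $D_1$ is at most $2\sqrt K$ standard deviations. The Berry--Esseen theorem gives $q(x)\ge\Phi(-2\sqrt K)-C/\sqrt M$, where $\Phi$ is the normal distribution function. This proves the claim.

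Choose $E\subseteq\{N\rho\le K\}$ of measure $\min(1/n,\lambda\{N\rho\le K\})$, and let $Z$ count the voters with $X_i\in E$ and $D_i\le0$. Then $\E Z\ge c_Kn\lambda(E)$ and $\E Z^2\le2n\lambda(E)$. Hence $\Pp[Z>0]\ge c_K^2n\lambda(E)/2$, and (\ref{T}) follows. The last assertion holds because $\rho\le1$ and $N\le n$.
\end{proof}

Assume (\ref{T}) for the rest of this section. Then $\rho>0$ almost everywhere, and there is a constant $C_0$ with $\lambda\{\rho\le s\}\le C_0s$ for all $s>0$. Define
\[
a=Nd,\qquad \theta=\tfrac12\log(d^+/d^-)\in(0,\infty],\qquad b=d/\rho=\coth(\theta/2).
\]
Note that $1\le\sqrt{v/\rho}\le b\le1+2/\theta$.

By passing to subsequences, it suffices to treat the \emph{dense case} $\inf p_n>0$ and the \emph{sparse case} $p_n\to0$. Put $\ell=\log(1/p)$. The set of \emph{critical} labels is $\Crit=\{N\rho\le2\ell\}$ in the sparse case, and is empty in the dense case. In both cases
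\begin{equation}\label{noncrit}
n\int_{\Crit^c}e^{-0.95N\rho}\to0,\qquad n\lambda(\Crit)\le2C_0\ell/p.
\end{equation}
Indeed, write $e^{-cN\rho}=\int_{N\rho}^\infty ce^{-cs}ds$ and use $n\lambda\{N\rho\le s\}\le C_0s/p$. In the sparse case this bounds the first expression by $C\ell p^{0.9}$. In the dense case we apply (\ref{T}) and dominated convergence. The same argument shows that (\ref{D}) alone gives
\begin{equation}\label{laplace}
n\int e^{-cn\rho}\to0\qquad\text{for every }c>0.
\end{equation}

We need a rough and a sharp estimate for low degrees.

\begin{Lemma}\label{rough}
Let $0\le\delta\le1/200$, let $J\subseteq\{3,\dots,n\}$ have at least $n-3$ elements, and put $D_i^J=\sum_{j\in J}\beta_{ij}$. Then
\[
\Pp_x[D_1^J\le\delta a+2]\le Ce^{-0.95N\rho},
\]
and for $x,x'\in\Crit$,
\[
\Pp_{x,x'}[D_1^J\le\delta a+2,\ D_2^J\le\delta a'+2]\le Ce^{-0.95N(\rho+\rho')}.
\]
\end{Lemma}

\begin{proof}
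For $0\le t\le\theta$ put $\alpha(y)=W^+(x,y)(e^{-t}-1)+W^-(x,y)(e^t-1)$. Then $\E_xe^{-t\beta_{1j}}=1+p\int\alpha$, and
\[
\textstyle\int\alpha^2\le d^+(1-e^{-t})^2+d^-(e^t-1)^2\le2\rho.
\]
Consequently, for $j\ge3$,
\begin{equation}\label{mgf}
\textstyle\E_{x,x'}e^{-t\beta_{1j}-t'\beta_{2j}}\le1+p\int\alpha+p\int\alpha'+2p^2\sqrt{\rho\rho'}.
\end{equation}
For critical labels, $np^2\sqrt{\rho\rho'}\le2p\ell\le1$.

Take $t=\min(\theta,5)$. If $t=\theta$ then $\int\alpha=-\rho$. Otherwise $\int\alpha\le-d^+(1-e^{-5})^2\le-0.98\rho$. Also $tb\le6$, so $t\delta a\le0.03N\rho$. Both claims now follow from the exponential Markov inequality.
\end{proof}

\begin{Lemma}\label{sharp}
In the sparse case, uniformly over labels $x,x'$ in $\{1\le N\rho\le2\ell\}$,
\[
c\,q(x)\le\frac{e^{-N\rho}}{\sqrt{1+N\chi}}\le Cq(x),\qquad
\Pp_{x,x'}[D_1\le0,\ D_2\le0]\le Cq(x)q(x').
\]
\end{Lemma}

\begin{proof}
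Put $\sigma^2=N\sqrt{d^+d^-}=N\rho(b^2-1)/4$ and $\omega=b/(1+\sigma)$. Since $N\rho\ge1$ we have $b\le1+2\sigma$. Thus $\omega$ is comparable to $b/(b+\sigma)$, and by (\ref{basic}) to $(1+N\chi)^{-1/2}$. When $\theta=\infty$ there are no negative steps, and we read $e^{-\theta\beta}$ as $\one_{\{\beta=0\}}$.

Tilting each step by $e^{-\theta\beta}$ gives, for finite $\theta$,
\begin{equation}\label{tilt}
\Pp_x[D_1=k]=(1-p\rho)^{n-1}e^{\theta k}\,\Pp[\widetilde D=k].
\end{equation}
Here $\widetilde D$ is a sum of $n-1$ independent steps, equal to each of $\pm1$ with probability $p\sqrt{d^+d^-}/(1-p\rho)$. Its law is symmetric and log-concave, hence unimodal, and its variance is at most $4\sigma^2$. By Chebyshev's inequality, $\Pp[-1/\theta\le\widetilde D\le0]\ge c\omega$. Since $np^2\rho^2\to0$, we obtain $q\ge c\omega e^{-N\rho}$. For $\theta=\infty$ this is immediate.

For the upper bounds let $J=\{3,\dots,n\}$, and tilt each pair $(\beta_{1j},\beta_{2j})$, $j\in J$, by $e^{-\theta\beta_{1j}-\theta'\beta_{2j}}$. By (\ref{mgf}), the normalising constant is at most $1$ and its $(n-2)$-th power is at most $Ce^{-N(\rho+\rho')}$. The tilted step has mass at least $\frac12$ at $(0,0)$, at least $\sigma^2/(2n)$ at $(1,0)$, and at least $\sigma'^2/(2n)$ at $(0,1)$. Its characteristic function therefore satisfies
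\[
|\varphi(s,s')|^2\le1-\frac{\sigma^2}{2n}(1-\cos s)-\frac{\sigma'^2}{2n}(1-\cos s').
\]
By Fourier inversion, each value of $(D_1^J,D_2^J)$ has tilted probability at most $C(1+\sigma)^{-1}(1+\sigma')^{-1}$. As $\sum_{k\le0}e^{\theta k}\le b$, undoing the tilt gives
\[
\Pp_{x,x'}[D_1^J\le0,\ D_2^J\le0]\le C\omega\omega'e^{-N(\rho+\rho')}.
\]
The same argument in one coordinate gives $q\le C\omega e^{-N\rho}$.

It remains to bound the probability that $\beta_{12}=-1$ and $D_1^J,D_2^J\le1$. By Lemma~\ref{rough} this is at most $Cp^{0.8}e^{-N(\rho+\rho')}$. This suffices because $\omega\omega'\ge c/\ell$.
\end{proof}

\begin{Proposition}\label{degrees}
For every signed graphon and every sequence $p_n$, all degrees are positive a.a.s.\ if and only if $I_n\to0$. In that case $n\int q\to0$.
\end{Proposition}

\begin{proof}
Either condition implies (\ref{T}). By (\ref{T}), (\ref{noncrit}) and Lemma~\ref{rough}, the labels outside $E=\Crit\cap\{N\rho\ge1\}$ contribute $o(1)$ to both $I_n$ and $n\int q$. This settles the dense case. In the sparse case let $Z$ count the voters with $X_i\in E$ and $D_i\le0$. By Lemma~\ref{sharp}, $\E Z\to0$ if and only if $I_n\to0$, and
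\[
\frac{\E Z}{1+C\,\E Z}\le\Pp[Z>0]\le\E Z.\qedhere
\]
\end{proof}

Finally, (\ref{tilt}) gives $\Pp_x[D_1=k]=e^{2\theta k}\Pp_x[D_1=-k]$. Hence, for finite $\theta$ and $m\ge0$,
\begin{equation}\label{reflect}
\Pp_x[D_1\le m]\le(1+e^{2\theta m})\,q(x).
\end{equation}

\section{Voting on graph limits}\label{slim}

We use the same letter for a kernel and its integral operator, and put $Lf=df-Wf$. The continuum voting model is
\begin{equation}\label{PDE}
\frac{\partial u(x,t)}{\partial t}=\int_0^1W(x,y)\big(u(y,t)-u(x,t)\big)\,dy,\qquad u(0)=g.
\end{equation}
For bounded $g$ its solution is $u(t)=e^{-tL}g$, and $\int u(t)$ is constant in time.

\begin{definition}\label{condef}
The kernel $W$ \emph{reaches consensus} if $\|u(t)-\int g\|_k\to0$ as $t\to\infty$, for every bounded $g$ and every $1\le k<\infty$.
\end{definition}

Assume (\ref{D}) throughout this section, and put $w=\rho^{-1/2}\ge1$. Then $\lambda\{w>s\}\le C_0s^{-2}$, so $w\in L_k$ for $k<2$. By (\ref{basic}),
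\begin{equation}\label{dw}
\sqrt v\le dw\le\sqrt{2v}.
\end{equation}
For $\varepsilon>0$ let
\[
F=\{\rho\le\varepsilon\},\qquad\eta=\varepsilon+\sup_{s\le\varepsilon}\lambda\{\rho\le s\}/s.
\]
Then $\eta\to0$ as $\varepsilon\to0$, and we always take $\eta\le1$. Let $\widetilde w=w$ on $F$ and $\widetilde w=\eta^{1/4}w$ off $F$. Let $\Omega$ be the set of pairs $(x,y)$ with $x\in F$ or $y\in F$.

\begin{definition}
A probability measure $\mu$ on $[0,1]$ is \emph{$K$-regular} if $\mu\{\rho\le s\}\le K\lambda\{\rho\le s\}$ for all $s$, and $\int V(x,y)\,d\mu(y)\le2v(x)$ for $\mu$-almost every $x$.
\end{definition}

Lebesgue measure is $1$-regular. Later we take $\mu$ to be the empirical measure of the labels.

\begin{Lemma}\label{schur}
If $\mu$ is $K$-regular then, for $\mu$-almost every $x$,
\begin{align}
\int_FV(x,y)w(y)\,d\mu(y)&\le3\sqrt{K\eta\,v(x)},\label{s1}\\
\int(V\one_\Omega)(x,y)\,\widetilde w(y)\,d\mu(y)&\le C\sqrt K\eta^{1/4}\,d(x)\widetilde w(x),\label{s2}
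\end{align}
where $C$ depends only on $C_0$.
\end{Lemma}

\begin{proof}
Integrating over the level sets of $w$, the left side of (\ref{s1}) is at most
\[
\int_0^\infty\min\big(2v(x),K\eta s^{-2}\big)\,ds=2\sqrt{2K\eta\,v(x)}.
\]
In the same way, the integral over all of $[0,1]$ is at most $3\sqrt{KC_0v(x)}$. By (\ref{dw}), the left side of (\ref{s2}) is thus at most $3\sqrt K(\eta^{1/2}+\eta^{1/4}\sqrt{C_0})\,d(x)w(x)$ for $x\in F$, and at most $3\sqrt{K\eta}\,d(x)w(x)$ for $x\notin F$.
\end{proof}

Let $T(x,y)=W(x,y)/\sqrt{d(x)d(y)}$. By (\ref{s2}) and Schur's test with weight $\sqrt d\,\widetilde w$,
\begin{equation}\label{small}
\|T\one_\Omega\|_{L_2(\mu)\to L_2(\mu)}\le C\sqrt K\eta^{1/4}.
\end{equation}
The remaining kernel $T\one_{\Omega^c}$ is bounded by $1/\varepsilon$. Hence $T$ is a compact self-adjoint operator on $L_2$. It fixes $\phi=\sqrt d/\|\sqrt d\|_2$. When $\sqrt d\,f\in L_2$ we define
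\[
Q(f)=\big\langle\sqrt d\,f,\,(1-T)\sqrt d\,f\big\rangle.
\]
For bounded $f$ we have $Q(f)=\langle f,Lf\rangle=\frac12\iint W(x,y)(f(x)-f(y))^2$. The space of \emph{equilibria} is
\[
\textstyle\Null=\big\{f:\ \int\sqrt v\,|f|<\infty\text{ and }Lf=0\text{ almost everywhere}\big\}.
\]
This makes sense because $\|Lf\|_1\le2\int v|f|$.

\begin{Lemma}\label{null}
Every $f\in\Null$ satisfies $|f|\le C_fw$. Moreover, $f\in\Null$ if and only if $\sqrt d\,f$ belongs to the kernel of $1-T$ in $L_2$. In particular, $\Null$ has finite dimension.
\end{Lemma}

\begin{proof}
Let $Mf=d^{-1}(W\one_\Omega)f$. For small $\varepsilon$, (\ref{s2}) shows that $M$ has norm at most $\frac12$ with respect to $\|f/\widetilde w\|_\infty$. By symmetry of $V\one_\Omega$, the same holds with respect to $\|d\widetilde wf\|_1$, which is equivalent to $\|\sqrt vf\|_1$. If $f\in\Null$ then $f-Mf=d^{-1}(W\one_{\Omega^c})f$, which is bounded since $d,v>\varepsilon$ off $F$. The series $f=\sum_{k\ge0}M^k(f-Mf)$ therefore converges in both norms, and so $|f|\le C_fw$.

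By (\ref{dw}), both $dw^2$ and $v/d$ are at most $\sqrt2w$, which is integrable. Thus $|f|\le Cw$ implies $\sqrt d\,f\in L_2$, which in turn implies $\sqrt vf\in L_1$. The remaining claims follow.
\end{proof}

\begin{Proposition}\label{cont}
Under (\ref{D}), the following are equivalent.
\begin{enumerate}
\item[(i)] $W$ reaches consensus.
\item[(ii)] $Q\ge0$ on bounded functions, and $\Null$ consists of the constants.
\item[(iii)] For some $\gamma\in(0,1]$, the spectrum of $T-\phi\otimes\phi$ lies in $(-\infty,1-\gamma]$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Assume (i). If $g$ is bounded and $Q(g)<0$, the spectral theorem gives $\langle g,u(t)\rangle\to\infty$, a contradiction. If $f\in\Null$ then $f\in L_{3/2}$, and $\int fu(t)$ is constant in time. Convergence in $L_3$ gives $\int fg=\int f\int g$ for every bounded $g$, so $f$ is constant. This proves (ii).

Under (ii), $1$ is the largest eigenvalue of $T$ and is simple. Compactness gives (iii).

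Assume (iii), and without loss of generality let $\int g=0$. We argue in the manner of Nash \cite{Nash}. Fix $t\ge2$, and let $h$ be $u(t)$ minus its mean with respect to the weight $d$. Then
\[
\gamma\|\sqrt d\,h\|_2^2\le Q(u(t)),\qquad\|h\|_2\le C\|u(t)\|_2,\qquad\|u(t)\|_1\le2\|h\|_1.
\]
Since $\lambda\{d\le s\}\le C_0s$, the Cauchy--Schwarz inequality on $\{d\le1/t\}$ and on its complement gives
\[
\|h\|_1\le Ct^{-1/2}\|h\|_2+C\sqrt{\log t}\,\|\sqrt d\,h\|_2.
\]
As $L$ is positive semidefinite, $\|u(t)\|_2\le\|u(t/2)\|_2$ and $Q(u(t))\le\|u(t/2)\|_2^2/t$. Also $\|u(t/2)\|_2^2=\langle g,u(t)\rangle\le\|g\|_\infty\|u(t)\|_1$. Together these give
\begin{equation}\label{decay}
\|u(t)\|_1\le C\|g\|_\infty\,t^{-1}\log t.
\end{equation}
Using an integrating factor in (\ref{PDE}),
\begin{equation}\label{duhamel}
|u(x,t)|\le e^{-d(x)t}\|g\|_\infty+\int_0^te^{-d(x)(t-s)}\|u(s)\|_1\,ds.
\end{equation}
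So $\|u(t)\|_\infty=O(\log^2t)$, and $\|u(t)\|_k^k\le\|u(t)\|_\infty^{k-1}\|u(t)\|_1\to0$.
\end{proof}

\begin{Remark}\label{rem}
If $\operatorname{ess\,inf}d>0$, then (\ref{duhamel}) upgrades Definition~\ref{condef} to convergence in $L_\infty$, the notion used in \cite{Lee}. If $W\ge0$, then (ii) says that $W$ is connected in the sense of Janson \cite{Jan}.
\end{Remark}

\section{Reaching consensus}\label{sreach}

We can now state the main result.

\begin{Theorem}\label{main}
For every signed graphon and every sequence $p_n\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\G$ reaches consensus a.a.s.
\item[(b)] $W$ reaches consensus, and a.a.s.\ all degrees of $\G$ are positive.
\item[(c)] $W$ reaches consensus, and the integral $I_n$ in (\ref{In}) tends to zero.
\end{enumerate}
\end{Theorem}

Proposition~\ref{degrees} shows that (b) and (c) are equivalent. It also shows that (a) implies $I_n\to0$, so Theorem~\ref{half} below gives (a)$\Rightarrow$(c). The converse is proved in Section~\ref{sguar}.

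\begin{Corollary}\label{cor}
Suppose that $W$ reaches consensus.
\begin{enumerate}
\item[(i)] If $\inf p_n>0$, then $\G$ reaches consensus a.a.s.\ if and only if $\lambda\{\rho\le s\}=o(s)$ as $s\to0$.
\item[(ii)] If $p_n=c\log n/n$, then $\G$ reaches consensus a.a.s.\ if and only if almost every $x$ has either $c\rho(x)>1$, or $c\rho(x)=1$ and $d^-(x)>0$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (i), use Lemma~\ref{tail} and (\ref{laplace}). For (ii), apply dominated convergence and Fatou's lemma to $I_n=\int n^{1-c\rho}(1+c\chi\log n)^{-1/2}$.
\end{proof}

\begin{Example}\label{ex2}
For the kernel $W_r$ of Example~\ref{ex1}, we have $\rho=(\sqrt{1-r}-\sqrt r)^2$ on $[0,r)$ and $\rho=1$ elsewhere. Also
\[
Q(f)=\operatorname{Var}f-2r^2\operatorname{Var}_{[0,r)}f\ge(1-2r)\operatorname{Var}f,
\]
so $W_r$ reaches consensus. With $p_n=c\log n/n$, consensus therefore holds a.a.s.\ exactly when $c\ge(\sqrt{1-r}-\sqrt r)^{-2}$.\hfill$\diamond$
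\end{Example}

\begin{Example}
Let $W=(xy)^\alpha$ with $0<\alpha<1$, and let $p_n=1$. If $W^+=W$ and $W^-=0$, then $\rho$ is of order $x^\alpha$ and consensus holds a.a.s. If $W^\pm=(1\pm W)/2$, the continuum model is unchanged but $\rho$ is of order $x^{2\alpha}$. Consensus then holds a.a.s.\ exactly when $\alpha<\frac12$.\hfill$\diamond$
\end{Example}

We turn to necessity. The difficult limits are those with $Q\ge0$ and a nonconstant equilibrium, since the outcome then depends on the fluctuations of the sample.

\begin{Theorem}\label{half}
Suppose that $I_n\to0$ and that $W$ does not reach consensus. Then
\[
\liminf_{n\to\infty}\Pp[\G\text{ reaches consensus}]\le\tfrac12.
\]
If $\int\rho^{-1}<\infty$, the same holds for the upper limit.
\end{Theorem}

\begin{proof}
Conditions (\ref{T}) and (\ref{D}) hold by Lemma~\ref{tail}. For bounded $h$, put
\begin{align*}
Z(h)&=\sum_{i<j}\beta_{ij}\big(h(X_i)-h(X_j)\big)^2,\\
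\Gamma_h(x)&=\int W(x,y)\big(h(x)-h(y)\big)^2dy=\big(2hLh-L(h^2)\big)(x).
\end{align*}
Each $h$ used below agrees with a fixed nonconstant function outside a set of measure $o(1)$. The vector $(h(X_i))_i$ is then a.a.s.\ nonconstant, so by (\ref{pd}) it suffices to bound $\Pp[Z(h)>0]$. Hoeffding's decomposition \cite{Hoe} reads
\begin{equation}\label{hoef}
Z(h)=n(n-1)p\,Q(h)+(n-1)p\sum_i\big(\Gamma_h(X_i)-2Q(h)\big)+R_n.
\end{equation}
Here $R_n$ is a sum of uncorrelated centred terms, one for each pair, and so $\E R_n^2\le8n^2p\int vh^4$.

If $Q(h)<0$ for some bounded $h$, then $Z(h)/(n^2p)\to Q(h)$ in probability and we are done. Otherwise, by Proposition~\ref{cont}, $\Null$ contains a nonconstant function. There are two cases.

\medskip\noindent\emph{Case 1: some $f\in\Null$ has $f^2\notin\Null$.}
We show that the middle term of (\ref{hoef}) dominates for a suitable truncation of $f$. Let $\xi=d\cdot f^2$, so that $\xi\le Cw$. Let $\xi^*$ be its decreasing rearrangement, and put $G(s)=\int_0^s\xi^*$. By (\ref{D}) we have $G(s)=o(\sqrt s)$, so
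\[
\tau_n=\sqrt n\,G(1/n)\to0.
\]
Form $E_n$ by deleting from $[0,1]$ a set of measure $1/n$ on which $w$ is largest, and another on which $\xi$ is largest. By (\ref{T}) and (\ref{D}),
\begin{equation}\label{En}
\|w\one_{E_n}\|_\infty^2=o(N),\qquad\|w\one_{E_n}\|_2^2\le C\log N,\qquad\|\xi\one_{E_n}\|_\infty\le\sqrt n\,\tau_n.
\end{equation}
Take $h=f\one_{E_n}$ and put $s_n=\|\Gamma_h\|_2$. Since $f\in\Null$,
\begin{equation}\label{mean}
|Q(h)|=|Q(f-h)|\le CG(2/n)\le C\tau_n/\sqrt n.
\end{equation}
On $E_n$ we have $|Lh|=|W(f-h)|\le\int_{E_n^c}|f|\le C/\sqrt n$. Also $|W(h^2)|\le\|h\|_2^2$. Therefore
\begin{equation}\label{gam}
\|\Gamma_h+L(h^2)\|_2\le C\sqrt{(\log N)/n},\qquad\|\Gamma_h+\xi\one_{E_n}\|_\infty\le C\log N.
\end{equation}
We claim that
\begin{equation}\label{claim}
s_n^2\log N\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\tau_n/s_n=0.
\end{equation}

Suppose first that $\int\sqrt vf^2<\infty$, as is the case when $\int\rho^{-1}<\infty$. Then $L(h^2)\to L(f^2)\ne0$ in $L_1$, so $s_n$ is bounded away from zero. Thus (\ref{claim}) holds, and $\tau_n/s_n\to0$ along the whole sequence.

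Suppose next that $\int\sqrt vf^2=\infty$. Fix $\varepsilon$ with $3\sqrt\eta\le\frac12$. By (\ref{dw}), (\ref{s1}) and (\ref{En}),
\begin{align*}
\int_F\sqrt v\,h^2&\le\int_{F\cap E_n}w\,\big(L(h^2)+W(h^2)\big)\\
&\le C\sqrt{\log N}\,\|L(h^2)\|_2+\frac12\int\sqrt v\,h^2.
\end{align*}
Now $f$ is bounded off $F$, while $\int\sqrt vh^2\to\infty$. With (\ref{gam}) this proves the first part of (\ref{claim}).

If the second part fails, then $\tau_n\ge cs_n$ for all large $n$. It follows that $s_n\to0$, and by the first part that $G(s)^2\ge cs/\log(1/s)$ for all small $s$. Let $\mathcal I=[2/n,n^{-1/2}]$. By (\ref{gam}), $\xi^*(s+2/n)\le|\Gamma_h|^*(s)+C\log N$, and so
\[
\|\xi^*\|_{L_2(\mathcal I)}\le s_n+Cn^{-1/4}\log n\to0.
\]
Hardy's inequality then gives
\[
\|G(s)/s\|_{L_2(\mathcal I)}\le\sqrt n\,G(2/n)+2\|\xi^*\|_{L_2(\mathcal I)}\to0.
\]
But the square of the left side is at least $c\int_{\mathcal I}ds/(s\log(1/s))$, which tends to $c\log2$. This contradiction proves (\ref{claim}).

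Now work along a sequence with $\tau_n/s_n\to0$, and divide (\ref{hoef}) by $n^{3/2}p\,s_n$. The first term tends to zero by (\ref{mean}). In the second, the variables $\Gamma_h(X_i)$ have variance $(1-o(1))s_n^2$, and they are bounded by $\sqrt n\tau_n+C\log N=o(\sqrt n\,s_n)$. By Lindeberg's theorem, this term converges in law to a standard normal variable. The third term has second moment at most $8\int vh^4/(Ns_n^2)$. Since $vh^4\le w^2\xi^2\one_{E_n}$, the bounds (\ref{En}), (\ref{gam}) and (\ref{claim}) give
\[
\int vh^4\le o(N)s_n^2+C\log^3N=o(Ns_n^2).
\]
Hence $\Pp[Z(h)>0]\to\frac12$ along this sequence.

\medskip\noindent\emph{Case 2: $\Null$ is closed under squaring.}
Then $\Null$ is a finite-dimensional algebra. Each element is a root of a nonzero polynomial, and so takes finitely many values. By polynomial interpolation, $\one_A\in\Null$ for some $A$ with $0<\lambda(A)<1$. This means that on $A\times A^c$ the kernel $W$ has integral zero in each variable separately.

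Let $J=\{j:X_j\notin A\}$ and $Y_i=\sum_{j\in J}\beta_{ij}$, so that $Z(\one_A)=\sum_{i\notin J}Y_i$. If $V=0$ almost everywhere on $A\times A^c$, this sum vanishes, so assume otherwise. Let $\mathcal F$ be generated by $J$ and $(X_j)_{j\in J}$. Given $\mathcal F$, the $Y_i$ with $i\notin J$ are independent, identically distributed and centred, with variance
\[
\varsigma^2\ge\int_A\sum_{j\in J}(pV-p^2W^2)(x,X_j)\,dx+p^2\int_A\Big(\sum_{j\in J}W(x,X_j)\Big)^2dx.
\]
We check that $N/\varsigma^2$ is bounded in probability. If $p\le\frac12$, or if $W=0$ almost everywhere on $A\times A^c$, the first term is a.a.s.\ at least $cN$. Otherwise choose a unit vector $\psi\in L_2(A)$ such that $W\psi$ is not almost everywhere zero on $A^c$. The second term is at least $\frac14(\sum_{j\in J}(W\psi)(X_j))^2$. After division by $n$, this converges in law to the square of a nondegenerate normal variable.

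Given $J$ and $X_i$ instead, $Y_i$ is a sum of independent centred steps, so its fourth moment is at most $CN^2$. Thus $\E[|Y_i|^3\mid\mathcal F]/\varsigma^3$ is bounded in probability. The Berry--Esseen theorem, applied given $\mathcal F$, yields $\Pp[Z(\one_A)>0]\to\frac12$.
\end{proof}

\begin{Example}
The constant $\frac12$ is sharp. Let $W=-1$ on $[0,\frac14)\times[\frac14,\frac12)$ and on its transpose, and $W=1$ elsewhere. Take $V=1$ and $p_n=1$, so that $\rho$ is bounded away from zero. The negative edges form a complete bipartite graph $K_{n_1,n_2}$, whose Laplacian has largest eigenvalue $n_1+n_2$ when $n_1,n_2\ge1$. Consensus then holds exactly when $n-2(n_1+n_2)>0$, which has probability tending to $\frac12$. By Theorem~\ref{main}, $W$ does not reach consensus.\hfill$\diamond$
\end{Example}

\section{Guaranteeing consensus}\label{sguar}

Throughout this section we assume (c) of Theorem~\ref{main}. We take $\gamma$ from Proposition~\ref{cont}, and work in the dense or the sparse case. The plan is to control most voters through the graph limit, and to treat the few exceptions one at a time. We use two published results.

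\begin{Lemma}[{Koltchinskii and Gin\'e \cite[Theorem 3.1]{KG}}]\label{KG}
Let $H$ be a symmetric square-integrable kernel. The largest eigenvalue of the matrix with zero diagonal and off-diagonal entries $H(X_i,X_j)/n$ converges almost surely to the maximum of the spectrum of $H$.
\end{Lemma}

\begin{Lemma}[{Bandeira and van Handel \cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{BvH}
Let $M$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent and centred. Suppose that $|M_{ij}|\le\sigma_*$ and $\sum_j\E M_{ij}^2\le\sigma_0^2$ for all $i$. Then $\E\|M\|\le C(\sigma_0+\sigma_*\sqrt{\log(k+1)})$ for an absolute constant $C$.
\end{Lemma}

In the sparse case put $\kappa=\ell/10$. In the dense case use (\ref{T}) to choose $\kappa\to\infty$ so slowly that $n\lambda\{N\rho<\kappa\}\to0$. Define the matrices
\[
\widehat T_{ij}=\frac{T(X_i,X_j)}n=\frac{pW(X_i,X_j)}{\sqrt{a_ia_j}},\qquad
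\mathcal E_{ij}=\frac{\beta_{ij}-pW(X_i,X_j)}{\sqrt{a_ia_j}},
\]
where $\mathcal E$ is restricted to the voters with $N\rho_i\ge\kappa$.

\begin{Lemma}\label{bulk}
\begin{enumerate}
\item[(i)] A.a.s., $z^\top\widehat Tz\le(1-\gamma/2)|z|^2$ for all $z$ with $\sum_i\sqrt{a_i}z_i=0$.
\item[(ii)] Let $B$ be a random set of voters with $\E|B|=o(n)$, and let $\Pi_B$ be the coordinate projection onto $B$. Then $\|\widehat T\Pi_B\|\to0$ in probability.
\item[(iii)] $\|\mathcal E\|\to0$ in probability.
\end{enumerate}
\end{Lemma}

\begin{proof}
The empirical measure of the labels is $K$-regular with probability at least $1-1/K-o(1)$. Indeed, if $F_n$ is the empirical distribution function of $n$ uniform variables, then $F_n(s)/s$ is a reverse martingale. So $\Pp[\sup_sF_n(s)/s>K]\le1/K$, and the quantile transform gives the first requirement. By Chernoff's bound and (\ref{laplace}), the second fails with probability at most $n\int e^{-nv/3}\to0$. As $K$ is arbitrary, we may work on the event of $K$-regularity.

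For (i), apply Lemma~\ref{KG} to the bounded kernel $T\one_{\Omega^c}-\phi\otimes\phi$. By (\ref{small}), its spectrum is bounded above by $1-\gamma+C\eta^{1/4}$. The omitted diagonal has norm $O(1/n)$. By (\ref{small}) again, the part of $\widehat T$ coming from $T\one_\Omega$ has norm at most $C\sqrt K\eta^{1/4}$. Taking $\varepsilon$ small gives (i). The same splitting gives
\[
\|\widehat T\Pi_B\|\le C\sqrt K\eta^{1/4}+\varepsilon^{-1}\sqrt{|B|/n},
\]
which proves (ii).

For (iii), condition on the labels and let constants depend on $K$. Since $a\ge N\rho$, at most $Cs/p$ voters have $a_i\le s$. Let $\mathcal E^{(m)}$ consist of the entries of $\mathcal E$ with $2^m\le\max(a_i,a_j)<2^{m+1}$. This matrix vanishes unless $2^{m+1}>\kappa$. It has at most $C2^m/p$ nonzero rows, and its entries are bounded by $2(\kappa2^m)^{-1/2}$.

The variance of $\mathcal E_{ij}$ is at most $pV(X_i,X_j)/(a_ia_j)$. If $a_i\ge2^m$, the variances in row $i$ of $\mathcal E^{(m)}$ sum to at most
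\[
2^{-m}\sum_{j:\,1\le a_j<2^{m+1}}p/a_j\le Cm2^{-m}.
\]
If $a_i<2^m$, we use $Nv_i\le a_i^2/(N\rho_i)\le a_i^2$. The variances then sum to at most
\[
2^{-m}a_i^{-1}\min\big(C2^m,\,2Nv_i\big)\le C2^{-m/2}.
\]
As $\ell\le10\kappa$, Lemma~\ref{BvH} gives
\[
\E\|\mathcal E^{(m)}\|\le C2^{-m/4}+C\sqrt{(m+\ell)/(\kappa2^m)}\le C2^{-m/4}.
\]
Summing over $m$, we obtain $\E\|\mathcal E\|\le C\kappa^{-1/4}\to0$.
\end{proof}

Put $\delta=\min(\gamma/4,1/200)$. The set of \emph{exceptional} voters is
\[
S=\{i:\ D_i<\delta a_i\ \text{ or }\ N\rho_i<\kappa\}.
\]
Let $m_j$ be the number of neighbours of $j$ in $S$. The next lemma shows that the degree of an exceptional voter is large enough to absorb its interaction with its neighbours.

\begin{Lemma}\label{except}
A.a.s., no edge joins two members of $S$, and every $i\in S$ satisfies
\begin{equation}\label{margin}
\sum_{j\sim i}\frac{m_j}{a_j}<\frac{\delta}{4}D_i.
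\end{equation}
\end{Lemma}

\begin{proof}
Let $S_0$ be the set of exceptional voters with critical labels. By Lemma~\ref{rough}, (\ref{noncrit}) and the choice of $\kappa$, a.a.s.\ $S=S_0$. This settles the dense case, so assume that $p\to0$. Let $\hat a=\max(a,\kappa)$ and $\zeta=\delta/200$, and put
\[
Y_i=\sum_{j\sim i}\frac1{\hat a_j},\qquad
U_i=\sum_{k\in S_0\setminus\{i\}}\ \sum_{j\sim i,\ j\sim k}\frac1{\hat a_j}.
\]
If $S=S_0$ and this set spans no edge, then the left side of (\ref{margin}) equals $Y_i+U_i$.

For $x\in\Crit$ we have $N/\kappa\le20/\rho(x)$. Integrating over the level sets of $1/d$ gives
\begin{equation}\label{EY}
\begin{split}
N\int\frac{V(x,y)}{\hat a(y)}\,dy&\le\int_0^{N/\kappa}\min\big(v(x),C_0/s\big)\,ds\\
&\le2\sqrt{C_0v(x)N/\kappa}\le C_1b(x).
\end{split}
\end{equation}
Under $\Pp_x$, the variable $\kappa Y_1$ is a sum of independent terms in $[0,1]$, so $\E_xe^{\kappa Y_1}\le e^{2C_1\kappa b}$. With $C_2=2C_1+20$ we get $\Pp_x[Y_1>C_2b]\le p^2$. By (\ref{noncrit}), a.a.s.\ $Y_i\le C_2b_i$ for every voter with a critical label.

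Next we consider pairs. Put $\pi=p^{-0.2}e^{-N\rho}$ on $\Crit$. Since $I_n\to0$, we have $n\int_{\Crit}\pi\le p^{-0.2}\sqrt\ell$. Let $J=\{4,\dots,n\}$. If $1,2\in S_0$, then each $i\in\{1,2\}$ has $D_i^J\le\delta a_i+2$ or $N\rho_i<\kappa$. Given critical labels $x,x'$, the latter event has probability at most $C\pi(x)\pi(x')$, by Lemma~\ref{rough} and because $\pi\ge1$ where $N\rho<\kappa$. It is also independent of $(X_3,\beta_{12},\beta_{13},\beta_{23})$. Using (\ref{EY}), we see that both the expected number of edges in $S_0$ and $\E\sum_{i\in S_0}U_i/b_i$ are at most
\[
Cp\Big(n\int_{\Crit}\pi\Big)^2\le Cp^{0.6}\ell\to0.
\]
So a.a.s.\ $S_0$ spans no edge, and $U_i\le\zeta b_i$ for all $i\in S_0$.

It remains to compare $Y_i+U_i$ with $D_i$. Let $\Theta\ge2$ be a large constant. If $\theta(x)\le\Theta$ then $\theta b\le\Theta+2$, and (\ref{reflect}) gives
\[
\Pp_x\big[D_1\le4(C_2+\zeta)b/\delta\big]\le Cq(x).
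\]
Since $n\int q\to0$, a.a.s.\ (\ref{margin}) holds for all $i\in S$ with $\theta_i\le\Theta$.

If $x\in\Crit$ and $\theta(x)>\Theta$, then $b\le2$ and $d^+\le2\rho$, so $Nd^-\le4\ell e^{-2\Theta}$. A voter with label $x$ has at least $\zeta\ell$ negative edges with probability at most $(4e^{1-2\Theta}/\zeta)^{\zeta\ell}$. We choose $\Theta$ so that this is at most $p^2$. By (\ref{noncrit}), a.a.s.\ every such voter $i$ has at most $D_i+2\zeta\ell$ edges in total. Also a.a.s.\ all degrees are positive, hence at least $1$. For $i\in S$ with $\theta_i>\Theta$ we conclude that
\[
Y_i+U_i\le\frac{D_i+2\zeta\ell}{\kappa}+2\zeta\le\Big(\frac1\kappa+22\zeta\Big)D_i<\frac\delta4D_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem~\ref{main}]
Let $R$ be the complement of $S$, and let $B=\{i\in R:D_i<(1-\gamma/4)a_i\}$. Under $\Pp_x$, the degree $D_1$ has mean $(1-1/n)a$ and variance at most $Nv\le a^2/(N\rho)$. Chebyshev's inequality and dominated convergence give $\E|B|=o(n)$. We may therefore assume that Lemma~\ref{bulk}(i) and Lemma~\ref{except} hold for our sample, and that $3\|\widehat T\Pi_B\|+\|\mathcal E\|\le\delta/2$.

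Let $f\in\mathbb{R}^n$ be nonconstant. Adding a constant does not change $f^\top L_nf$, so assume that $\sum_{i\in R\setminus B}a_if_i=0$. Put $z_i=\sqrt{a_i}f_i$ for $i\in R$ and $z_i=0$ for $i\in S$. Write $z=z_0+z_1$, where $z_1=\Pi_Bz$. Then
\[
\sum_{i,j\in R}\beta_{ij}f_if_j=z^\top(\widehat T+\mathcal E)z\le\Big(1-\frac\gamma2\Big)|z_0|^2+\frac\delta2|z|^2,
\]
while
\[
\sum_{i\in R}D_if_i^2\ge\Big(1-\frac\gamma4\Big)|z_0|^2+\delta|z_1|^2.
\]
So the block of $L_n$ indexed by $R$ contributes at least $\frac\delta2|z|^2$ to $f^\top L_nf$. For each edge from $i\in S$ to $j\in R$ we use
\[
2|f_if_j|\le\frac{4m_j}{\delta a_j}f_i^2+\frac{\delta a_j}{4m_j}f_j^2.
\]
As $S$ spans no edge, we obtain
\[
f^\top L_nf\ge\frac\delta4\sum_{j\in R}a_jf_j^2+\sum_{i\in S}\Big(D_i-\frac4\delta\sum_{j\sim i}\frac{m_j}{a_j}\Big)f_i^2.
\]
Every coefficient is positive by (\ref{margin}), and $f\ne0$. Hence (\ref{pd}) holds.
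\end{proof}

\section{Extension: approximation for all times}\label{sext}

The approximation results in \cite{Lee,Med,MedW,PGF} concern bounded time intervals. Under the conditions of Theorem~\ref{main}, this restriction can be removed.

\begin{Theorem}
Suppose that the equivalent conditions of Theorem~\ref{main} hold, and let $g$ be a bounded Borel function. Let $u$ solve (\ref{PDE}), and let $u^{(n)}$ solve (\ref{IVP}) with $u_i^{(n)}(0)=g(X_i)$. Then
\[
\sup_{t\ge0}\ \frac1n\sum_{i=1}^n\big(u_i^{(n)}(t)-u(X_i,t)\big)^2\to0\qquad\text{in probability.}
\]
\end{Theorem}

\begin{proof}
We may assume that $\int g=0$. Write $\|y\|_n^2=\frac1n\sum_iy_i^2$. By Theorem~\ref{main}, a.a.s.\ $e^{-tL_n/N}$ is a contraction in this norm for all $t\ge0$. We work on that event.

The error $y_i=u_i^{(n)}-u(X_i,\cdot)$ satisfies $y(0)=0$ and $\dot y=-L_ny/N+r$, where
\[
r_i(t)=\frac1N\sum_j\beta_{ij}\big(u(X_j,t)-u(X_i,t)\big)-\partial_tu(X_i,t).
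\]
Fix $t_0$. Given $X_i$ the summands are independent, and so $\E r_i(t)^2\le C(t_0)/N$ for $t\le t_0$. Hence $\sup_{t\le t_0}\|y(t)\|_n\le\int_0^{t_0}\|r(t)\|_n\,dt\to0$ in probability.

Let $H(x)=\sup_{t\ge t_0}|u(x,t)|$. For $t\ge t_0$ we have $\|u^{(n)}(t)\|_n\le\|u^{(n)}(t_0)\|_n$, and therefore
\[
\sup_{t\ge t_0}\|y(t)\|_n\le\|y(t_0)\|_n+2\|(H(X_i))_i\|_n.
\]
It thus suffices to show that $\|H\|_2\to0$ as $t_0\to\infty$. By (\ref{decay}) and (\ref{duhamel}), $u(x,t)\to0$ wherever $d(x)>0$. The function $s\mapsto\|u(s)\|_1$ lies in $L_{4/3}(0,\infty)$, so H\"older's inequality in (\ref{duhamel}) gives $H^2\le Cd^{-1/2}\le Cw$. Dominated convergence completes the proof.
\end{proof}

\end{document}
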